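# Decoding of Threshold Functions on an Arbitrary Finite Set of Integer Points: A Bound in Terms of the Lebesgue Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $X\subset\mathbb Z^n$, $n\ge2$, be any finite nonempty set, and let $\Lambda(X)$ be its Lebesgue constant, the $L^1$ norm of the exponential sum with frequencies in $X$. We show that every threshold function on $X$ can be decoded with at most $(C\Lambda(X))^{2n-1}$ questions about its values at points of $X$, where $C$ is an absolute constant. If $n$ is fixed and $X$ consists of the integer points of a convex set, a converse holds: the optimal number of questions and $\Lambda(X)$ bound each other polynomially. For fixed $n$ we also decode in polynomial time on the support of any sum, with signs $\pm1$, of indicators of polytopes intersected with lattice cosets. The main step bounds the number of vertices of the Newton polytope of a trigonometric polynomial with integer coefficients by a power of its $L^1$ norm.

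## 1. INTRODUCTION

Suppose that each object of a known finite collection is described by $n$ integer features, and that an unknown hyperplane splits the collection into two classes. We may learn the class of any object by examining it, but points outside the collection cannot be examined. The task is to recover a dividing hyperplane from few examinations. Its difficulty depends on the collection. If the objects lie on a parabola, all of them may have to be examined. If they fill a cube, a polylogarithmic number suffices in fixed dimension. We ask what property of a collection makes it easy.

For the cube $\{0,\dots,k-1\}^n$ with $n$ fixed, polynomial decoding is due to Shevchenko [1]; see also Hegedüs [2]. Shevchenko and Zolotykh [3] extended it to the integer points of a polytope given by $m$ inequalities with integer coefficients at most $\alpha$ in absolute value. Their algorithm asks $O(m^{\lfloor n/2\rfloor}\log^n\alpha)$ questions. Later, the largest size of a minimal teaching set on the cube was shown to be $\Theta(\log^{n-2}k)$ [4]. These results rest on counting vertices of integer hulls [5] and related points, by arguments that need the collection to be convex. For arbitrary collections, the guarantees known to us are either stated in terms of teaching sets themselves [6] or restrict the hyperplane, for example to a given list of directions [7].

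We show that a single analytic quantity controls the problem on every collection. Put

$$\Lambda(X)=\int_{[0,1]^n}\Big|\sum_{x\in X}e^{2\pi i\,x\cdot\theta}\Big|\,d\theta ,$$

and let $\kappa(X)$ be the least number of questions that suffices for all threshold functions on $X$. For every finite nonempty $X\subset\mathbb Z^n$, $n\ge2$, we prove (Theorem 2)

$$\kappa(X)\le (C\Lambda(X))^{2n-2}\log(2|X|)\qquad\text{and}\qquad \kappa(X)\le (C\Lambda(X))^{2n-1}.$$

Neither convexity nor the size of the coordinates enters. When $X$ is the set of integer points of a convex set, we also have $\Lambda(X)\le C_n\kappa(X)^{3n+2}$ (Theorem 3). Thus, in fixed dimension, a polylogarithmic Lebesgue constant is always sufficient for decoding with polylogarithmically many questions, and for convex collections it is also necessary.

Theorem 4 gives a polynomial-time algorithm, for fixed $n$, on a class of nonconvex collections. It includes a polytope from which any number of pairwise disjoint lattice cosets have been deleted. On a single polytope our exponents are worse than those of [3]. The exponent $2n-2$ is optimal for $n=2$; we do not know the best one for $n\ge3$.

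The proof rests on an inequality of independent interest (Theorem 1). For $n\ge3$, a nonzero trigonometric polynomial $F$ in $n$ variables with integer coefficients has a Newton polytope with at most $(C\|F\|_1)^{2n-2}$ vertices. For comparison, the solution of Littlewood's problem [8, 9] bounds the number of all its terms by $e^{C\|F\|_1}$. Lebesgue constants have been estimated for many particular convex bodies and for polyhedra [10, 11]. In the plane, a vertex bound with exponent 2 follows from a theorem of Yudin [12], of which Fournier [13] gave further proofs. To our knowledge, no polynomial bound was known for $n\ge3$.

We use exponentials of one-sided polynomials, as in [8, 14], with a separate ordering of $\mathbb Z^n$ for each vertex. The new point is that these orderings can be compared by Haussler's packing theorem [15] and then combined by chaining [16].

## 2. DEFINITIONS AND NOTATION

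Throughout, $n\ge2$ and $X\subset\mathbb Z^n$ is finite and nonempty. Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change from line to line. The constants $C_n$, and those in $O(\cdot)$, may depend on $n$.

Write $\tilde x=(1,x)$. For $a\in\mathbb R^{n+1}$, let $f_a(x)=1$ if $a\cdot\tilde x>0$, and $f_a(x)=0$ otherwise. The restrictions of these functions to $X$ are the *threshold functions* on $X$. For such a function $f$ and $\nu=0,1$, let $M_\nu(f)=\{x\in X: f(x)=\nu\}$, and let $N_\nu(f)$ be the vertex set of the convex hull of $M_\nu(f)$. To *decode* $f$ is to find $a$ with $f=f_a$ on $X$, using an oracle that returns $f(x)$ for $x\in X$. The number $\kappa(X)$ is the least worst-case number of oracle calls of a deterministic decoding algorithm.

Integrals without limits are over $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Put

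$$e_x(\theta)=e^{2\pi i\,x\cdot\theta},\qquad \widehat G(x)=\int G\,\overline{e_x},\qquad \|G\|_p=\Big(\int|G|^p\Big)^{1/p}\quad(p>0).$$

The *spectrum* of a trigonometric polynomial $F$ is $\{x:\widehat F(x)\ne0\}$, and its convex hull is the *Newton polytope* of $F$. A vertex $v$ of this polytope is a *heavy vertex* of $F$ if $|\widehat F(v)|\ge1$.

We work with a quantity no larger than $\Lambda(X)$:

$$L(X)=\min\Big\{\Big\|\sum_{x\in X}c_xe_x\Big\|_1:\ |c_x|\ge1\text{ for all }x\in X\Big\}.$$

The minimum exists by compactness, and $1\le L(X)\le\Lambda(X)\le|X|^{1/2}$.

Three facts about trigonometric polynomials in one variable will be used.

(a) A sum of $B$ exponentials with consecutive frequencies has $L^1$ norm at most $C\log(B+1)$ [17].

(b) If $q'$ is obtained from $q$ by deleting all terms whose frequency exceeds some $\beta$, then $\|q'\|_{1/2}\le C\|q\|_1$ (Kolmogorov's inequality [17]).

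(c) If $q$ has $N$ terms, all with coefficients of modulus at least 1, then $\|q\|_1\ge c\log(N+1)$ [8].

They pass to $\mathbb T^n$ through the identity

$$\int G=\int\!\!\int_0^1G(\theta+t\ell)\,dt\,d\theta\qquad(\ell\in\mathbb Z^n).\tag{1}$$

For example, choose $\ell$ so that $x\mapsto\ell\cdot x$ is injective on $X$. Then (c) gives

$$\log(|X|+1)\le C\,L(X).\tag{2}$$

## 3. AUXILIARY RESULTS

**Lemma 1** (compare [3]). Let $R\ge1$, and let $f$ be a threshold function on a subset of $[-R,R]^d\cap\mathbb Z^d$. There is $a\in\mathbb Z^{d+1}$ with $|a_i|\le(d+1)!\,R^{d+1}$ such that $a\cdot\tilde x\ge1$ on $M_1(f)$ and $a\cdot\tilde x\le-1$ on $M_0(f)$.

*Proof.* These inequalities have a real solution, and hence a basic one. Express it by Cramer's rule and multiply by the absolute value of the common denominator. ∎

**Lemma 2** (Haussler [15]). Let $\mu$ be a probability measure on a finite set, and let $0<\delta\le1$. Suppose a family of subsets has Vapnik–Chervonenkis dimension at most $d$, and $\mu(S\triangle S')>\delta$ for any two of its members. Then it has at most $e(d+1)(2e/\delta)^d$ members.

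The next lemma is the core of the paper.

**Lemma 3.** Let $F$ be a trigonometric polynomial on $\mathbb T^n$, and let $\lambda,\sigma\ge1$. Suppose that a continuous real function $g$ satisfies

$$\int g=0,\qquad \|g\|_2\le\sigma,\qquad |F|\le\lambda e^{g}.$$

Then the number $N$ of heavy vertices of $F$ satisfies

$$N\le(C\lambda\sigma)^{2n-2}\quad(n\ge3),\qquad N\le C(\lambda\sigma)^2\log^2(2\lambda\sigma)\quad(n=2).$$

*Proof.* Replace $g$ by a Fejér mean that is uniformly within $\log2$ of it. Now $g$ is a real trigonometric polynomial with $\int g=0$ and $\|g\|_2\le\sigma$, and the function $G=Fe^{-g}$ satisfies $|G|\le2\lambda$. If $g=0$, Bessel's inequality gives $N\le4\lambda^2$. So assume $g\ne0$ and $N\ge1$.

Let $E$ be the spectrum of $g$. It is finite and symmetric, and $0\notin E$. Define a probability measure on $E$ by $\mu(a)=|\widehat g(a)|^2/\|g\|_2^2$. Let $V$ be the set of heavy vertices.

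a) *A formula for the coefficient at a vertex.* For $v\in V$, the linear functionals whose maximum on the spectrum of $F$ is attained only at $v$ form a nonempty open cone. Choose $\ell_v$ in this cone so that it has no zero on $E$ and its last coefficient is $1$ or $-1$. Put

$$S_v=\{a\in E:\ell_v(a)<0\},\qquad h_v=2\sum_{a\in S_v}\widehat g(a)e_a,\qquad U_v=e^{\,g-h_v}.$$

Since $E$ is the disjoint union of $S_v$ and $-S_v$, we have $\operatorname{Re}h_v=g$. Hence $U_v=e^{-i\operatorname{Im}h_v}$ has modulus 1.

For $j\ge1$, the spectrum of $Fh_v^j$ lies in $\{x:\ell_v(x)<\ell_v(v)\}$ and so does not contain $v$. Expanding $e^{-h_v}$ in its uniformly convergent power series in $GU_v=Fe^{-h_v}$, we obtain

$$\widehat{GU_v}(v)=\widehat F(v).\tag{3}$$

If $U_v$ did not depend on $v$, Bessel's inequality would now finish the proof. We show instead that these functions form a small family.

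b) *Approximation by small sets.* For $v,w\in V$, Parseval's identity gives

$$\|U_v-U_w\|_2\le\|h_v-h_w\|_2\le2\sigma\,\mu(S_v\triangle S_w)^{1/2}.\tag{4}$$

Consider those $v$ for which the last coefficient of $\ell_v$ has a given sign. Their sets $S_v$ cannot shatter $n$ points $a_1,\dots,a_n$ of $E$. Indeed, there are numbers $t_i$, not all zero, such that the first $n-1$ coordinates of $\sum t_ia_i$ vanish. Then $\sum t_i\ell_v(a_i)$ is the same for all these $v$, whereas shattering would make it positive for one $v$ and negative for another.

For $j\ge0$, let $V_j\subseteq V$ be maximal subject to $\mu(S_u\triangle S_w)>4^{-j}$ for distinct $u,w\in V_j$. Then $V_0$ is a single point $u_0$. Lemma 2, applied to each of the two signs with $d=n-1$, gives

$$|V_j|\le A\,4^{j(n-1)},\qquad A=2en(2e)^{n-1}.$$

By maximality and (4), there are maps $p_j:V\to V_j$ with $\|U_v-U_{p_j(v)}\|_2\le2\sigma2^{-j}$.

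c) *Chaining.* Choose the integer $J$ with $8\lambda\sigma\le2^J<16\lambda\sigma$. Put $\pi_J=p_J$, and put $\pi_{j-1}=p_{j-1}\circ\pi_j$ for $j=J,\dots,1$. Replacing $U_v$ by $U_{\pi_J(v)}$ changes the left side of (3) by at most $2\lambda\cdot2\sigma2^{-J}\le1/2$. Therefore

$$\big|\widehat{GU_{\pi_J(v)}}(v)\big|\ge\tfrac12\qquad(v\in V).\tag{5}$$

For $u\in V_j$, $j\ge1$, put $D_{j,u}=G\,(U_u-U_{p_{j-1}(u)})$. Then $\|D_{j,u}\|_2\le8\lambda\sigma2^{-j}$, and

$$GU_{\pi_J(v)}=GU_{u_0}+\sum_{j=1}^JD_{j,\pi_j(v)}.$$

Apply Bessel's inequality to each $D_{j,u}$, using the distinct frequencies $v$ with $\pi_j(v)=u$. This gives

$$\sum_{v\in V}\big|\widehat{D_{j,\pi_j(v)}}(v)\big|^2\le|V_j|\,(8\lambda\sigma2^{-j})^2 .$$

Likewise, $\sum_v|\widehat{GU_{u_0}}(v)|^2\le4\lambda^2$. By (5) and the triangle inequality in $\ell^2(V)$,

$$\tfrac12\sqrt N\le2\lambda+8\lambda\sigma\sqrt A\,\sum_{j=1}^J2^{j(n-2)}.$$

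For $n=2$ the sum equals $J$, which gives the stated bound. For $n\ge3$ it is at most $2(16\lambda\sigma)^{n-2}$, so $N\le9A(16\lambda\sigma)^{2n-2}$. Finally, $9A\le C^{n-1}$. ∎

**Remark 1.** The exponent of $\sigma$ in Lemma 3 cannot be lowered. Take $F=\prod_{i=1}^t(1-e_{a_i})$ with $a_i=(1,i,\dots,i^{n-1})$. Its Newton polytope is a zonotope with $2\sum_{j<n}\binom{t-1}{j}$ vertices, all heavy. The functions $\log|1-e_{a_i}|$ are pairwise orthogonal, with mean 0 and squared norm $\pi^2/12<1$. For small $\eta>0$, let $g$ be $\log(|F|+\eta)$ minus its mean. The lemma then applies with $\lambda=2$ and $\sigma=\sqrt t$, while $N$ is of order $\sigma^{2n-2}$.

Now suppose that $\|F\|_p\le K$, where $0<p\le1$ and $K\ge1$. Put

$$y=(|F|/K)^p,\qquad u=p^{-1}\log(1+y).$$

Then $|F|\le Ke^u$ and $\int y\le1$. Jensen's inequality gives $\int u\le p^{-1}\log2$, and $\log(1+y)\le\sqrt y$ gives $\|u\|_2\le1/p$. So Lemma 3 applies with $g=u-\int u$, $\lambda=2^{1/p}K$ and $\sigma=1/p$. We have obtained the following.

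**Theorem 1.** Let $0<p\le1$ and $K\ge1$, and put $K_1=2^{1/p}K/p$. A trigonometric polynomial $F$ on $\mathbb T^n$ with $\|F\|_p\le K$ has at most $(CK_1)^{2n-2}$ heavy vertices if $n\ge3$, and at most $CK_1^2\log^2K_1$ if $n=2$.

The case $p<1$ is what decoding requires. It also applies to rational generating functions of the kind introduced by Barvinok [18], with no dependence on the size of their exponents.

**Corollary.** Let $k\ge1$ and $s\ge2$. Suppose a Laurent polynomial $F$ in $n$ variables is a sum of $s$ fractions

$$\pm\frac{z^a}{(1-z^{b_1})\cdots(1-z^{b_j})},\qquad j\le k,\quad a\in\mathbb Z^n,\quad b_i\in\mathbb Z^n\setminus\{0\}.$$

Then its Newton polytope has at most $s^{Ckn}$ vertices.

*Proof.* By Gauss's lemma, $F$ has integer coefficients, so all its vertices are heavy. Take $p=1/(2k)$. For $b\ne0$ we have $\int|1-e_b|^{-1/2}\le2$. By Hölder's inequality, the $p$th power of the modulus of each fraction has integral at most 2. Hence $\int|F|^p\le2s$, and Theorem 1 applies with $K_1=2k(4s)^{2k}$. ∎

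**Lemma 4.** For every threshold function $f$ on $X$ and $\nu=0,1$,

$$|N_\nu(f)|\le(C\,L(X))^{2n-2}.$$

If $n=2$, then $|N_\nu(f)|\le8L(X)^2$.

*Proof.* Let $F=\sum_{x\in X}c_xe_x$ attain the minimum $L=L(X)$. Put $Y=M_\nu(f)$; we may assume $|Y|\ge2$.

a) Let $n\ge3$. By Lemma 1, $Y=\{x\in X:\ell\cdot x\le\beta\}$ for some $\ell\in\mathbb Z^n$. Put $F_Y=\sum_{x\in Y}c_xe_x$. For each $\theta$, the polynomial $t\mapsto F_Y(\theta+t\ell)$ is a truncation of $t\mapsto F(\theta+t\ell)$. By (1), Kolmogorov's inequality and Jensen's inequality,

$$\int|F_Y|^{1/2}\le C\int\Big(\int_0^1|F(\theta+t\ell)|\,dt\Big)^{1/2}d\theta\le CL^{1/2}.$$

Every point of $N_\nu(f)$ is a heavy vertex of $F_Y$. Apply Theorem 1 with $p=1/2$.

b) Let $n=2$. We use Fournier's method of two nested families of projections [13], arranged so that only frequencies on one side of the dividing line are involved.

Choose linear coordinates $(\xi,\eta)$ such that $\xi$ is injective on $X$ and $Y=\{x\in X:\xi(x)\le\beta\}$. Let $v_1,\dots,v_r$ be the vertices of the lower boundary of $\operatorname{conv}Y$, in increasing order of $\xi$. Let $\eta=\psi(\xi)$ describe this boundary, and put $\psi=+\infty$ to the left of $v_1$. Define

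$$B_j=\{x\in\mathbb Z^2:\ \xi(x)\le\xi(v_j),\ \eta(x)<\psi(\xi(x))\},\qquad A_j=B_j\cup\{v_1,\dots,v_{j-1}\}.$$

The sets $B_j$ do not meet $X$. For $j<r$ we have $A_j\cup\{v_j\}\subseteq A_{j+1}$, and also

$$A_{j+1}-(v_{j+1}-v_j)\subseteq B_j.\tag{6}$$

To see (6), note that the slope of $\psi$ is at most that of $v_{j+1}-v_j$ to the left of $v_{j+1}$, and strictly smaller to the left of $v_j$.

Work in the Hilbert space $L^2(|F|\,d\theta)$, and put $w=F/|F|$. Then $\langle w,e_x\rangle=\widehat F(x)$ and $\|w\|^2=\|e_x\|^2=L$. Multiplication by any $e_x$ is unitary. Let $P_j$ and $Q_j$ be the orthogonal projections onto the closed spans of $\{e_x:x\in A_j\}$ and $\{e_x:x\in A_j-v_j\}$, respectively. The $P_j$ increase, and by (6) the $Q_j$ decrease.

For $j<r$ we have $P_{j+1}e_{v_j}=e_{v_j}$ and $P_je_{v_j}=e_{v_j}Q_j1$. By (6), $w$ is orthogonal to $e_{v_j}Q_{j+1}1$. Hence

$$c_{v_j}=\langle(P_{j+1}-P_j)w,\ e_{v_j}\rangle+\langle w,\ e_{v_j}(Q_j-Q_{j+1})1\rangle .$$

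The vectors $(P_{j+1}-P_j)w$ are pairwise orthogonal, and so are the vectors $(Q_j-Q_{j+1})1$. Each of the two terms is therefore a sequence in $j$ with $\ell^2$ norm at most $L$. Thus $r-1\le4L^2$. The same holds for the upper boundary, and the two boundaries share their endpoints. ∎

Polylogarithmic estimates for Lebesgue constants of polyhedra are well known [10, 11]. We need one in terms of the number of integer points.

**Lemma 5.** Let $P\subset\mathbb R^n$ be a polytope with $r$ vertices, and let $X=P\cap\mathbb Z^n$. Then

$$\Lambda(X)\le C_n\,r^{n+1}\log^{2n+1}(|X|+1).$$

The same bound holds for the intersection of $X$ with any coset of a full-rank sublattice.

*Proof.* We use four properties of $\Lambda$.

1. It is subadditive over disjoint unions.
2. It is invariant under injective affine maps of lattices, because the dual map of tori preserves measure.
3. It does not increase under intersection with a coset of a full-rank sublattice. The new sum is an average of translates of the old one, with factors of modulus 1. This gives the last claim of the lemma.
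4. For a subset of $[-R,R]^d$, $d\le n$, $R\ge1$, intersection with a half-space multiplies it by at most $C_n\log(R+1)$.

For the fourth property, Lemma 1 lets us write the half-space as $\ell\cdot x\le\beta$, with $\ell,\beta$ integral and $|\ell\cdot x|,|\beta|\le B$ for an integer $B\le(R+1)^{C_n}$. If $F$ is the old sum, the new one is $\int_0^1F(\theta-t\ell)\sum_{j=-B}^{\beta}e^{2\pi ijt}\,dt$. Fact (a) of Section 2 now applies.

A triangulation without new vertices splits $P$ into at most $r^{n+1}$ relatively open simplices. Let $Z$ be the set of integer points that lie in one such simplex $T$ and in one of the $n^n$ residue classes modulo $n$. It suffices to prove $\Lambda(Z)\le C_n\log^{2n+1}(|X|+1)$. We may assume that $Z$ has affine dimension $d\ge1$.

Choose $x_0,\dots,x_d\in Z$ spanning a simplex of largest volume, and put $b_i=(x_i-x_0)/n\in\mathbb Z^n$. Let $\Gamma$ be the lattice of integer vectors in the linear span of the $b_i$, and let $I$ be the index of $\sum\mathbb Zb_i$ in $\Gamma$. Exactly $I$ points of $\Gamma$ have the form $\sum t_ib_i$ with $0\le t_i<1$. Their translates by $x_0$ lie in $\operatorname{conv}\{x_0,\dots,x_d\}\subseteq P$. Hence $I\le|X|$.

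The map $x_0+n\sum t_ib_i\mapsto I\cdot(t_1,\dots,t_d)$ sends $x_0+n\Gamma$ bijectively onto a full-rank sublattice of $\mathbb Z^d$. On $Z$ we have $|t_i|\le1$, by maximality of the volume. So the image of $Z$ is the intersection of the cube $[-I,I]^d$, this sublattice, and at most $n+1$ half-spaces coming from the facets of $T$. The cube has Lebesgue constant at most $(C\log(I+1))^d$ by fact (a). Properties 2–4 complete the proof. ∎

## 4. THE ALGORITHM

We keep the scheme of [3], which tests a hypothesis at the vertices of its two classes and cuts the set of candidates as in [19]. Lemma 4 is what makes this scheme efficient on an arbitrary collection.

The algorithm maintains a set $W\subset\mathbb R^{n+1}$ of candidate coefficient vectors. Let $f$ be the unknown function.

*Preliminary step.* For each threshold function on $X$, put into $W$ one vector $a$ that represents it and has $a\cdot\tilde x\ne0$ for all $x\in X$.

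*Step 1.* Find a centerpoint $b$ of $W$. This is a point such that every closed half-space containing $b$ contains at least $|W|/(n+2)$ elements of $W$; it always exists [20].

*Step 2.* Construct $N_0(f_b)$ and $N_1(f_b)$, and call the oracle at all their points.

*Step 3.* If all answers agree with $f_b$, output $b$ and stop. Otherwise take a point $x$ of disagreement. Keep only those $a\in W$ with $a\cdot\tilde x\ge0$ if $f(x)=1$, or with $a\cdot\tilde x\le0$ if $f(x)=0$. Return to Step 1.

The output is correct. Each class of $f$ is the trace on $X$ of a convex set, so if it contains $N_\nu(f_b)$, it contains $M_\nu(f_b)$.

A disagreement removes all elements of $W$ in a closed half-space containing $b$, and it never removes the representative of $f$. Initially $|W|\le2|X|^n$, by the usual bound on the number of cells of a hyperplane arrangement [20]. There are therefore at most $(n+2)\log(2|X|^n)+1$ rounds. By Lemma 4, each costs at most $2(CL(X))^{2n-2}$ calls. Together with (2), this proves our main result.

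**Theorem 2.** For every $n\ge2$ and every finite nonempty $X\subset\mathbb Z^n$,

$$\kappa(X)\le(C\,L(X))^{2n-2}\log(2|X|)\qquad\text{and}\qquad\kappa(X)\le(C\,L(X))^{2n-1},$$

where $C$ is an absolute constant and $L(X)\le\Lambda(X)$.

We turn to lower bounds. Let $r$ be the number of vertices of $\operatorname{conv}X$. The zero function and the indicator of any one vertex are threshold functions. To distinguish them, an algorithm must ask about every vertex. Also, there are at least $|X|+1$ threshold functions. Hence

$$\kappa(X)\ge\max\{r,\ \log_2(|X|+1)\}.\tag{7}$$

For $N$ integer points on a parabola, (7) gives $\kappa(X)=N\ge\Lambda(X)^2$. So for $n=2$ the exponent in Lemma 4, and in the first bound of Theorem 2, is optimal.

If $X$ is the set of integer points of a convex set, Lemma 5 applies to $P=\operatorname{conv}X$. Combining it with (7) and Theorem 2 gives the following.

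**Theorem 3.** Let $X$ be the nonempty set of integer points of a bounded convex subset of $\mathbb R^n$. Then

$$\big(\Lambda(X)/C_n\big)^{1/(3n+2)}\le\kappa(X)\le(C\Lambda(X))^{2n-1}.$$

The lower bound needs convexity. The $N$ collinear points $(2^j,0,\dots,0)$, $1\le j\le N$, can be decoded with $O(\log N)$ calls, while their Lebesgue constant has order $\sqrt N$ [17].

**Remark 2.** Theorem 2 also applies to collections that are neither convex nor periodic. Let $D$ consist of the integers in $[0,k)$, $k=b^t$, whose $t$ digits in base $b\ge3$ avoid one prescribed digit. The following estimate is standard in work on restricted digits [21]. The sum over $D$ is $\prod_{i<t}q(b^i\theta)$, where $q$ is the sum over the allowed digits, and

$$b^{-1}\sum_{j=0}^{b-1}\big|q((\theta+j)/b)\big|\le C\log b\qquad\text{for all }\theta.$$

Induction on $t$ gives $\Lambda(D)\le(C\log b)^t$. Thus, for each $\varepsilon>0$ and all $b\ge b_0(n,\varepsilon)$, threshold functions on $D^n$ can be decoded with $O(k^\varepsilon)$ calls.

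So far only oracle calls have been counted. We now fix $n$ and bound the running time for collections of the form

$$X=\{x\in\mathbb Z^n:\varphi(x)\ne0\},\qquad \varphi=\sum_{i=1}^s\varepsilon_i\mathbf 1_{Y_i},\qquad Y_i=P_i\cap(t_i+\Gamma_i),\qquad \varepsilon_i=\pm1.\tag{8}$$

Here each $P_i$ is a polytope given by at most $m$ integer inequalities, $t_i\in\mathbb Z^n$, and $\Gamma_i$ is a full-rank sublattice given by a basis. All these data have absolute value at most $\alpha$, where $\alpha\ge2$. The case $s=1$, $\Gamma_1=\mathbb Z^n$ is that of [3]. In general, splitting $X$ according to which $Y_i$ contain a point may produce exponentially many pieces.

By Cramer's rule, $X\subseteq[-R,R]^n$ with $R=n!\,\alpha^n$. Each $P_i$ has at most $m^n$ vertices. Since $|\varphi|\ge1$ on $X$, Lemma 5 gives

$$L(X)\le\sum_{i=1}^s\Lambda(Y_i)\le C_n\,s\,m^{n(n+1)}\log^{2n+1}\alpha.\tag{9}$$

It remains to implement Steps 1 and 2.

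*Implementation of Step 1.* As in [3], let $W$ be a polytope and let $b$ be its centroid. Initially $W=[-B-1,B+1]^{n+1}$, where $B=(n+1)!\,R^{n+1}$. Step 3 adds one inequality to its description.

By Lemma 1, $W$ always contains a cube of side $1/((n+1)R)$ all of whose points represent $f$. After a disagreement, the new $W$ lies on one side of a hyperplane through $b$. Its volume is therefore at most $1-1/e$ times the old volume [3, Lemma 5]. So there are $O(\log\alpha)$ rounds. In fixed dimension, the centroid of a rational polytope has polynomial length and can be computed in polynomial time [3, Lemma 7].

*Implementation of Step 2.* For a rational polyhedron $Q$, the set $X\cap Q$ is nonempty exactly when

$$\sum_{x\in Q\cap\mathbb Z^n}\varphi(x)^2=\sum_{i,j}\varepsilon_i\varepsilon_j\,|Q\cap Y_i\cap Y_j|>0.$$

The intersection of two cosets is empty or a coset, and can be found in polynomial time. After a change of basis, each term is the number of integer points in a rational polytope. Barvinok's algorithm [18] computes this number in polynomial time for fixed $n$.

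Clear the denominators of $b$, so that each $M_\nu(f_b)$ is cut out of $X$ by one nonstrict inequality. Binary search with the test above finds the lexicographically largest maximizer on $M_\nu(f_b)$ of any given integer linear functional. Such a maximizer belongs to $N_\nu(f_b)$.

If $M_\nu(f_b)$ is nonempty, start with a set $Z$ consisting of one such point. Describe $\operatorname{conv}Z$ by linear inequalities, writing each equation as two inequalities, and maximize each left side on $M_\nu(f_b)$. If an inequality is violated, add the maximizer to $Z$ and repeat. Otherwise $Z=N_\nu(f_b)$. Lemma 4 and (9) bound the number of repetitions polynomially, and each takes polynomial time. This establishes the final result.

**Theorem 4.** For fixed $n$, every threshold function on a nonempty collection (8) can be decoded in time polynomial in $s$, $m$ and $\log\alpha$. The algorithm makes $O(L(X)^{2n-2}\log\alpha)$ oracle calls, where $L(X)$ satisfies (9).

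**Remark 3.** Theorem 4 covers a polytope from which pairwise disjoint cosets have been deleted. Disjointness cannot be dropped, even for $n=2$. Let $Q$ be the product of the primes up to $y$, and let $q=\lfloor\sqrt Q\rfloor$. Start with the rectangle $0\le x_1\le q-1$, $0\le x_2\le Q-1$. For each prime $p\le y$, delete all cosets of $p\mathbb Z^2$ on which $x_2\not\equiv x_1^2\pmod p$. At most $y^3$ cosets are deleted, and $\log\alpha=O(y)$. What remains is $\{(j,j^2):0\le j<q\}$, which by (7) requires $q=e^{\Omega(y)}$ calls.
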